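# Below All Labellings: Decision Trees and Minimal Solutions for Positive CTL Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the structure semantics, a propositional quantifier of QCTL ranges over the $2^n$ labellings of an $n$-state Kripke structure. Let $\varphi$ be a fixed CTL formula in which $p$ occurs only positively, with any nesting of Until modalities. We prove that there is $\varepsilon>0$, depending only on $\varphi$, such that on every structure the truth of $\varphi$, as a function of the $p$-labelling, has a decision tree with $O((2-\varepsilon)^n)$ leaves. Hence $\varphi$ has $O((2-\varepsilon)^n)$ inclusion-minimal satisfying labellings, and a randomised algorithm lists them in that expected time and in polynomial space. The bounds on trees and on minimal labellings hold more generally when a designated argument of each Until is positive, negative or propositional in $p$. This class is closed under Boolean operations. The bound on trees fails for unrestricted CTL, and the bound on minimal labellings fails when one quantifier over single states is added.

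## 1 Introduction

The logic CTL [3] describes the branching behaviour of a finite system. Its extension QCTL can also quantify over atomic propositions, and so ask for a set of states with a given temporal property: a memoryless strategy, a separator, a placement of resources. In the *structure semantics*, these quantifiers label the states of the Kripke structure itself. Model-checking is then PSPACE-complete, and NP-complete for one existential block [11, 12].

Hossain and Laroussinie [9] solve this problem by reduction to QBF. A quantified proposition becomes $n$ Boolean variables, and each Until is unfolded or encoded with further variables. Their comparison of the encodings raises a question that does not depend on the encoding: how much of the space of $2^n$ labellings does a search have to distinguish? A related question arises when labelled states have a cost. How many inclusion-minimal labellings can satisfy a formula?

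For particular properties, the second question is classical in graph enumeration [7]. A graph has at most $3^{n/3}$ maximal independent sets [14] and $O(1.7159^n)$ minimal dominating sets [6]. Properties involving paths have been harder. Bounds $O(c^n)$ with $c<2$ were proved for minimal feedback vertex sets in undirected graphs [5] and in tournaments [8], and Razgon [15] computes a minimum directed feedback vertex set in such time. For minimal connected dominating sets, Lokshtanov, Pilipczuk and Saurabh [13] obtained $O(2^{(1-10^{-50})n})$, later improved to $O(1.9896^n)$ [1]. Their stated aim was to find tools for such global requirements. Monotone local search [4] is one general tool, but it needs a bound $c^k n^{O(1)}$ for solutions of size $k$, which already fails for minimal dominating sets.

In this paper, we prove such a bound for a whole logic. For every fixed CTL formula that is positive in $p$, and more generally for every *tame* formula (Definition 3), the labellings split into $O((2-\varepsilon)^n)$ subcubes. On each subcube, the truth value at each state is a constant or a literal. Reachability and acyclicity conditions can therefore be nested and combined within this class without losing the exponential saving. Separate bounds on minimal solutions do not give this, since a minimal solution of a conjunction need not be minimal for either conjunct.

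Our objective is the existence of $\varepsilon$, and the values we obtain are far too small for practical use. For formulas built from $\mathsf{EX}$ and $\mathsf{EF}$ alone, a partition into few subcubes is known from work on bounded-depth circuits with linearly many gates [2, 10]. The contribution here is the treatment of Until.

The theorem also gives algorithms for counting and model-checking. Two recent preprints announce subexponential algorithms for counting feedback vertex sets (conditionally) [18] and connected or acyclic sets [19]. We do not use them, and where they apply they are faster than ours. Decision trees and lists of minimal solutions, however, cannot be subexponential (Proposition 13).

Section 2 gives the definitions. Section 3 proves the main theorem. Section 4 presents its consequences and its limits.

## 2 Definitions

### 2.1 Kripke structures

**Definition 1.** A *Kripke structure* $\mathcal K=(V,E,\ell)$ consists of a finite set $V$ of states, a relation $E\subseteq V\times V$ in which every state has a successor, and a map $\ell$ from states to sets of atomic propositions. We write $n=|V|$.

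One proposition $p$ is distinguished. For $X\subseteq V$, the structure $\mathcal K[X]$ is $\mathcal K$ with $p$ holding exactly on $X$. We identify $X$ with a valuation of Boolean variables $(x_u)_{u\in V}$. These are the variables that the reductions of [9] introduce for $p$.

### 2.2 QCTL

**Definition 2.** CTL formulas are given by the following grammar, where $q$ is an atomic proposition and $k\ge1$:
$$\varphi,\psi ::= q \mid \neg\varphi \mid \varphi\vee\psi \mid \mathsf E_{\ge k}\mathsf X\varphi \mid \mathsf E\varphi\mathsf U\psi \mid \mathsf A\varphi\mathsf U\psi .$$
QCTL adds the construct $\exists q.\varphi$.

The formula $\mathsf E_{\ge k}\mathsf X\varphi$ says that at least $k$ successors satisfy $\varphi$. Standard CTL has only the case $k=1$, written $\mathsf{EX}$. The formula $\mathsf E\varphi\mathsf U\psi$ (resp. $\mathsf A\varphi\mathsf U\psi$) says that some (resp. every) infinite path reaches a $\psi$-state, with $\varphi$ true at all earlier positions. Finally, $\exists q.\varphi$ holds if $\varphi$ holds after some relabelling of the states with $q$.

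We use the usual abbreviations $\wedge,\Rightarrow,\forall,\mathsf{AX},\mathsf{EF},\mathsf{AF},\mathsf{EG},\mathsf{AG}$. In particular, $\mathsf{EG}\varphi$ says that some infinite path stays in $\varphi$, and
$$\mathsf A\varphi\mathsf U\psi\;\equiv\;\neg\,\mathsf E(\neg\psi)\,\mathsf U\,(\neg\varphi\wedge\neg\psi)\;\wedge\;\neg\mathsf{EG}\neg\psi. \tag{1}$$
As in [9], the quantifier $\forall^1 z$ ranges over the labellings that mark exactly one reachable state.

Let $f_{\varphi,v}(X)$ be the truth value of $\varphi$ at $v$ in $\mathcal K[X]$. A *solution* of $\varphi$ at $v$ is a set $X$ with $f_{\varphi,v}(X)=1$. Minimality and maximality refer to inclusion.

### 2.3 Tame formulas and examples

**Definition 3.** A CTL formula is *positive* (resp. *negative*) if every occurrence of $p$ lies under an even (resp. odd) number of negations. It is *propositional in $p$* if no occurrence of $p$ lies under a temporal modality.

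The *guard* of $\mathsf E\varphi\mathsf U\psi$ is $\varphi$, and the guard of $\mathsf A\varphi\mathsf U\psi$ is $\psi$. A formula is *tame* if each of its guards is positive, negative, or propositional in $p$.

Every positive formula is tame, because each of its subformulas is positive or negative. Tame formulas are closed under Boolean operations and under $\mathsf E_{\ge k}\mathsf X$, $\mathsf{AX}$, $\mathsf{EF}$ and $\mathsf{AG}$.

For example, let $\mathit{near}_0=p$ and $\mathit{near}_{d+1}=p\vee\mathsf{EX}\,\mathit{near}_d$, and think of $p$ as marking resources. The positive formula
$$\mathsf{AG}\,\mathsf{AF}\,\mathit{near}_d\;\wedge\;\mathsf E\,\mathit{near}_d\,\mathsf U\,\mathit{goal}$$
says that every execution is infinitely often close to a resource, and that some route stays close to the resources until it reaches the goal.

The formula used in [9] to describe a winning strategy,
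$$\mathsf{AG}(t\Rightarrow\mathsf{EX}\,p)\wedge\mathsf{AF}\big(w\vee(\mathit{int}\wedge\neg p)\big),$$
is tame but not positive. The quantifier-free part of every *flat* formula of [9] is tame with respect to each proposition.

## 3 Searching the labellings

### 3.1 Overview

A *cube* is a set of valuations obtained by fixing some of the variables. The leaves of a decision tree partition the valuations into cubes. A Boolean function is *simple* on a cube if it equals a constant or a literal there. A decision tree *resolves* $\varphi$ on $\mathcal K$ if every function $f_{\varphi,v}$ is simple on every leaf.

**Theorem 4.** *For every tame CTL formula $\varphi$ there is $\varepsilon>0$ such that, on every Kripke structure with $n$ states, some decision tree with $O((2-\varepsilon)^n)$ leaves resolves $\varphi$.*

*Moreover, a randomised algorithm lists the leaves of a tree that resolves $\varphi$, with the constant or literal for each state. It is always correct, uses polynomial space, and runs in expected time $O((2-\varepsilon)^n)$.*

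We describe the tree by following one branch. A *procedure* is a randomised polynomial-time algorithm that has access to $m$ Boolean variables and reads them one at a time. A statement that holds *after* a procedure holds for every run and for all values of the unread variables. Our procedures also compute the expressions whose existence we assert.

Probabilities refer to uniform independent values of the variables and to the random choices of the procedure. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $A2^{-am}$, where $A,a>0$ depend only on the fixed constants. A procedure is *sparing* if, for some constant $\gamma>0$, it leaves at least $\gamma m$ variables unread w.o.p.

Each procedure below takes at most $Cm$ gates or nodes, for an arbitrary fixed integer $C\ge1$. A fixed number of sparing procedures can thus be composed into a sparing procedure. If at least $\gamma m$ variables remain after the first, we run the next one on them, with $\lceil C/\gamma\rceil$ in place of $C$. Otherwise we read all remaining variables. Further reading preserves all the conclusions below.

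We repeatedly use the following estimate.

**Fact 5.** *Fix $s,\beta>0$. Suppose that a procedure makes a sequence of trials, each successful with probability at least $s$ given the past. Then w.o.p. the following holds: if there are at most $\beta m$ successes, there are at most $3\beta m/s$ trials.*

*Proof.* Let $t=\lfloor3\beta m/s\rfloor+1$, and add dummy trials if the procedure stops early. The number of successes in the first $t$ trials dominates a binomial variable of mean greater than $3\beta m$. By Chernoff's bound, it is at most $\beta m$ with probability at most $e^{-2\beta m/3}$. ∎

We simplify the subformulas of $\varphi$ from the inside out. Section 3.2 handles the Boolean and next-step operators. After simplification, one variable may control a guard at many states, and Section 3.3 gives a rule that spares variables despite this sharing. We apply it to a backward search for $\mathsf{EU}$ and to a random depth-first search for $\mathsf{EG}$.

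### 3.2 Boolean and next-step operators

A *gate* with threshold $j$ is true when at least $j$ of its inputs are true. Its inputs are constants or literals, and may be repeated. The next lemma is a restriction argument of a standard kind (compare [2, 10]).

**Lemma 6.** *Fix $C,k\ge1$. Given at most $Cm$ gates with thresholds at most $k$, there is a sparing procedure after which every gate is simple.*

*Proof.* The *deficit* of a gate is the number of true inputs it still needs, given the values read so far. Let $W=512k^2C$. A gate is *wide* if its deficit is positive and it mentions at least $W$ unread variables. A gate that is not wide never becomes wide.

While a wide gate exists, choose a literal on an unread variable that is an input of the most wide gates, and read that variable. This trial succeeds if the literal is true.

As long as there are more than $m/(16k)$ wide gates, the chosen literal is an input of at least $W/(32k)=16kC$ of them. The total deficit is at most $kCm$, so this period has at most $m/16$ successes. Afterwards the wide gates have total deficit at most $m/16$, which allows at most $m/16$ further successes. By Fact 5, w.o.p. at least $m/4$ variables remain unread.

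Join two unread variables when they occur in a common gate of positive deficit. This graph has at most $CW^2m/2$ edges. If it has at least $m/4$ vertices, the greedy proof of Turán's bound finds an independent set of size at least $m/(16(1+CW^2))$. In every case, read all variables outside the independent set found. Each gate now depends on at most one variable. ∎

### 3.3 Choosing the variables to read

A *network* is a directed graph with $N\le Cm$ nodes, each labelled by a constant or a literal. A node is *open* if its label is true, and *closed* otherwise. During a procedure, each node is *known open*, *known closed*, or *pending* (its variable is unread). A *clear path* is a path with at least one edge whose inner nodes are known open.

Fewer than $m/2$ variables label more than $2C$ nodes. After reading them and doubling $C$, we may assume that **each variable labels at most $C$ nodes**.

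A *search* is an algorithm on a network that obtains values only by submitting *requests*. A request is a pair $(v,L)$, where $v$ is a pending node and $L$ is a set of nodes. Let $y$ be the variable of $v$. Let $S$ be the set of unread variables other than $y$ that label nodes of $L$. We require $S\ne\emptyset$. There are three possible answers:

- a *plain answer* reads $y$;
- a *directed answer* names a node $w\in L$ whose variable is in $S$, and reads $y$;
- a *test* reads all variables of $S$.

A plain or directed answer is *successful* if $v$ turns out to be open. A test is successful if all variables of $S$ are false. Each answer reads a variable, so there are at most $m$ requests.

A search is *well behaved* if the following hold, however the answers are chosen from the past.

- **(S1)** After a successful test for $(v,L)$, there is no further request with first component $v$.
- **(S2)** After a successful directed answer, the named node belongs to no set $L$ of a later request.
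- **(S3)** For each $\delta>0$ there is an integer $D\ge1$, depending only on $\delta$ and $C$, such that w.o.p. at most $\delta m$ requests with $|L|\ge D$ receive a successful plain answer.

**Lemma 7.** *The requests of a well-behaved polynomial-time search can be answered so that the resulting procedure is sparing.*

*Proof.* The *level* of a variable $y$ is the number of successful tests so far for requests $(v,L)$ in which $v$ has variable $y$. By (S1), levels are at most $C$.

Set $\theta_0=1$. For $j=0,\dots,C$, let $D_j$ be given by (S3) for $\delta=\theta_j/50$, and set
$$\theta_{j+1}=\frac{\theta_j}{50\,(C+1)\,D_j\,2^{D_j}}.$$
Consider a request whose variable $y$ has level $j$. We call it a request *at level $j$*, and answer it as follows.

1. If $|L|\ge D_j$, give a plain answer.
2. Otherwise, if $S$ contains a variable of level greater than $j$, give a directed answer naming a node of $L$ with that variable.
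3. Otherwise, perform a test.

Plain and directed answers succeed with probability $1/2$. A test at level $j$ succeeds with probability at least $2^{-D_j}$. For every level, we assume the conclusion of (S3) and the instances of Fact 5 used below. There are constantly many of these events, so together they hold w.o.p.

Let $n_i$ be the number of variables that ever reach level $i$. Then $n_0=m$ and $n_{C+1}=0$. Let $j$ be the largest index with $n_j\ge\theta_jm$, so that $n_{i+1}<\theta_{i+1}m$ for $j\le i\le C$. Each variable that reaches level $j$ and is eventually read falls into one of four groups.

- *It reaches level $j+1$.* There are at most $\theta_{j+1}m\le\theta_jm/50$ such variables.
- *It is read by a plain answer at level $j$.* At most $\theta_jm/50$ of these answers succeed, by (S3). So there are at most $6\theta_jm/50$ of them.
- *It is read by a directed answer at level $j$.* By (S2), the successful answers name distinct nodes, whose variables have reached level $j+1$. There are thus at most $Cn_{j+1}\le\theta_jm/50$ successes, and at most $6\theta_jm/50$ such answers.
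- *It is read by a test.* A test at level $i$ reads only variables of level at most $i$, so $i\ge j$. Exactly $n_{i+1}$ tests at level $i$ succeed. Hence there are at most $3\cdot2^{D_i}\theta_{i+1}m$ tests at level $i$, each reading fewer than $D_i$ variables. Summing over $i\ge j$ gives at most $3\theta_jm/50$ variables.

The total is at most $16\theta_jm/50$. Therefore at least $\theta_jm/2\ge\theta_Cm/2$ variables remain unread. ∎

### 3.4 The modality EU

**Lemma 8.** *Consider a network with a set of target nodes that have no outgoing edges. Assume that every other node is labelled by a constant or a positive literal. Let $r_u$ say that some path of open nodes leads from $u$ to a target (the path may consist of $u$ alone). There is a sparing procedure after which every $r_u$ is a disjunction of literals and constants.*

*Proof.* A pending node $v$ is *linked* if fixing its variable so as to open $v$ would give a path of known open nodes from $v$ to a target. Pending targets are linked. A linked node remains linked while it is pending. If it becomes known open, it starts a known open path to a target.

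For a linked node $v$, let $L(v)$ be the set of pending nodes that are not linked, have a variable different from that of $v$, and have a clear path to $v$. The search submits $(v,L(v))$ as long as some linked node $v$ has $L(v)\neq\emptyset$.

*The search is well behaved.* After a successful plain or directed answer, all nodes of $L(v)$ become linked, and they never appear in such a set again. This gives (S2). It also shows that at most $N/D$ requests with $|L|\ge D$ receive a successful plain answer, which gives (S3).

For (S1), consider a successful test for $v$. The nodes of $L(v)$ are not targets, so the test closes them all. Suppose that later, while $v$ is still pending, some node $u$ belongs to $L(v)$. On a clear path from $u$ to $v$, let $u'$ be the last node before $v$ that was not known open just before the test. It exists because $u$ is pending.

Now $u'$ is either $u$ or known open. So, just before the test, it was pending, had a variable different from that of $v$, and had a clear path to $v$. The test did not close it, so it was linked. If $u'=u$, this contradicts $u\in L(v)$. Otherwise $u'$ now starts a known open path to a target, so $u$ is linked, again a contradiction.

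By Lemma 7, we obtain a sparing procedure.

*The final expressions.* When the search stops, $r_u$ is false for every pending node $u$ that is not linked. Suppose otherwise. Take a valuation and an open path to a target that contains such a node, and let $u$ be the last such node on the path. Some pending node follows $u$, since $u$ is not linked. The first one, $v$, is linked. If $u$ and $v$ have the same variable, they have the same literal, because both are open. Then $u$ is linked. If their variables differ, then $u\in L(v)$ and the search has not stopped. Both cases are impossible.

For a linked node $u$, the function $r_u$ is its label. For a known closed node it is false. For a known open node $u$, it is true if $u$ starts a known open path to a target. Otherwise it is the disjunction of the labels of the linked nodes to which $u$ has a clear path. ∎

### 3.5 The modality EG

For infinite paths there are no targets to start from. We use depth-first search [17] instead. A node may now occur in many requests, so the counting argument for (S3) no longer applies. We recover (S3) by visiting nodes in random order.

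**Lemma 9.** *Consider a network labelled by constants and positive literals. Let $g_u$ say that $u$ starts an infinite path of open nodes. There is a sparing procedure after which every $g_u$ is a disjunction of literals and constants.*

*Proof.* Let $v$ be a node that is not known closed. A node is *$v$-open* if it is known open or has the same variable as $v$. The node $v$ is *anchored* if it starts an infinite path of $v$-open nodes. An anchored node remains anchored unless it becomes known closed. Whenever it is open, it starts an infinite open path.

The search marks nodes as *visited*. Let $L(v)$ be the set of unvisited nodes that can be reached from $v$ by a path whose inner nodes are unvisited and $v$-open. Let $S(v)$ be the set of unread variables, other than that of $v$, that label nodes of $L(v)$. Both sets are computed from the current state of the search.

While an unvisited node exists, the search calls the following routine on it.

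> **Explore($v$)**
>
> 1. Mark $v$ as visited.
> 2. While $v$ is pending, $v$ is not anchored, and $S(v)\ne\emptyset$, submit $(v,L(v))$.
> 3. If $v$ is known open and not anchored, *expand* $v$. That is, compute $L(v)$ and list it in uniformly random order, except that a node named in step 2 is placed first. Go through this list, and call Explore on each member that is still unvisited when its turn comes.

An *ancestor* of $v$ is a node whose call strictly contains the call on $v$. Every ancestor of $v$ is known open and has a clear path to $v$.

*Conditions (S1) and (S2).* A successful test does not change the $v$-open nodes, since all literals are positive. It makes $S(v)$ empty, so step 2 ends. Each node is explored once, which gives (S1).

After a successful plain or directed answer, the $v$-open nodes are again unchanged. Thus $v$ is expanded, and its list is the set $L(v)$ of the request. A named node is visited at once, which gives (S2).

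*Condition (S3).* Fix $\delta>0$ and let $K=\lceil2C/\delta\rceil$. Choose $D$ so that $\rho=2^K/\sqrt D$ satisfies $\rho^{\delta/2}\le2^{-2C-1}$. Call an expansion *large* if its list has at least $D$ members and no node was named. It suffices to show that w.o.p. there are at most $\delta m$ large expansions.

Let $Y$ be any set of nodes that induces an acyclic subgraph. The edges whose source is in $Y$ form no cycle. So we can fix, independently of the run, a linear order $<_Y$ on all nodes such that
$$b<_Y a\quad\text{for every edge }(a,b)\text{ with }a\in Y .$$
A member of a list is a *$Y$-record* if it is greater than all earlier members. A large expansion is *$Y$-poor* if its list has fewer than $K$ $Y$-records.

In a uniformly ordered list, position $i$ is a record with probability $1/i$, and these events are independent [16]. For a list of length $h\ge D$, the number $R$ of records therefore satisfies
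$$\mathbb E[2^{-R}]=\prod_{i=1}^{h}\Big(1-\frac1{2i}\Big)\le h^{-1/2}.$$
By Markov's inequality, each large expansion is $Y$-poor with probability at most $\rho$, given the past. There are at most $N$ expansions, so at least $\delta m/2$ of them are $Y$-poor with probability at most $2^N\rho^{\delta m/2}$. Summing over all sets $Y$ gives at most
$$4^N\rho^{\delta m/2}\le2^{-m}.$$
Thus w.o.p., **for every** acyclic set $Y$, fewer than $\delta m/2$ expansions are $Y$-poor.

We apply this to a set that depends on the run. Start with $Y=\emptyset$. Whenever a node $v$ is expanded, add to $Y$ the node $v$ and the members of its list that are known open at that moment.

The final set $Y$ is acyclic. Indeed, suppose that it contains a cycle, and consider the expansion, of a node $v$, at which the last node of that cycle enters $Y$. At that moment the whole cycle is known open, and $v$ reaches it by a known open path. So $v$ is anchored and cannot be expanded.

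Each member of the list of an expanded node $v$ is reached from $v$ by edges with sources in $Y$. It is therefore smaller than $v$. By induction, every node visited during a call on $w$ is at most $w$ in the order $<_Y$.

Consequently, a $Y$-record in the list of $v$ is not visited during the calls on earlier members. It is explored directly from $v$. Since each node is explored once, all lists together have at most $N$ $Y$-records. So at most $N/K\le\delta m/2$ large expansions are not $Y$-poor. This proves (S3), and Lemma 7 makes the search sparing.

*The final expressions.* We claim that, at the end, every cycle without a known closed node contains an anchored node. Let $v$ be the node of the cycle whose call ends first. Suppose that $v$ is not anchored at the end, so that it never was.

- If $v$ was expanded, its successor $u$ on the cycle is visited by the time the call on $v$ ends. The call on $u$ has not ended earlier, so $u$ is $v$ or an ancestor of $v$. Then $v$ lies on a known open cycle.
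- Otherwise, step 2 ended with $v$ pending and $S(v)=\emptyset$. At that moment, follow the cycle from $v$ to the next visited node $u$. By induction along this path, the nodes passed belong to $L(v)$ and are $v$-open, since none is known closed and $S(v)$ is empty. Again $u$ is $v$ or an ancestor of $v$. Then $v$ lies on a cycle of $v$-open nodes.

In both cases $v$ is anchored, which proves the claim.

Hence $g_u$ holds exactly when a path of open nodes leads from $u$ to an anchored node. For each anchored node, add a target with the same label and an edge from that node to the target. Apply Lemma 8 to this network. ∎

### 3.6 Proof of Theorem 4

Eliminate $\mathsf{AU}$ by (1), and treat $\mathsf{EG}$ as a primitive whose guard is its argument. All guards remain positive, negative, or propositional in $p$.

We process the subformulas from the inside out. The invariant is that $f_{\psi,v}$ is simple on the current cube, for every processed subformula $\psi$ and every state $v$. Atomic propositions and negations need no work. For $\vee$ and $\mathsf E_{\ge k}\mathsf X$, apply Lemma 6 with one gate per state.

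Now let $\theta$ be a processed guard. Among the simple functions $(f_{\theta,v})_{v\in V}$, **no variable occurs with both signs**. If $\theta$ is positive, these functions are monotone, so all their literals are positive. The negative case is symmetric. If $\theta$ is propositional in $p$, the variable $x_v$ can occur only in $f_{\theta,v}$. After complementing some variables for the duration of this step, we may assume that all these literals are positive.

For $\mathsf{EG}\theta$, label each state $v$ by $f_{\theta,v}$ and apply Lemma 9.

For $\mathsf E\theta\mathsf U\psi$, use two nodes per state: a node $v^0$ labelled by $f_{\theta,v}$, and a target $v^1$ labelled by $f_{\psi,v}$. Each transition $(v,w)$ gives edges from $v^0$ to $w^0$ and $w^1$. The formula holds at $v$ exactly when $r_{v^0}\vee r_{v^1}$ holds. Apply Lemma 8.

In both cases we obtain $n$ disjunctions of literals and constants, which Lemma 6 makes simple.

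The number of steps depends only on $\varphi$, so their composition is a sparing procedure on $n$ variables. Follow both outcomes of every read, depth first. This lists the leaves of a tree that resolves $\varphi$, in polynomial space and with polynomial time per leaf.

Let $u(X)$ be the number of unread variables at the leaf containing $X$. The number of leaves is $\sum_X2^{-u(X)}$. For uniform $X$, the branch leading to $X$ is distributed as a run of the procedure. The expected number of leaves is therefore at most
$$2^n\big(2^{-\gamma n}+A2^{-an}\big),$$
for positive constants $\gamma,A,a$ that depend only on $\varphi$. Some outcome has at most this many leaves. Polynomial factors in the running time are absorbed by decreasing $\varepsilon$. ∎

*Remark.* Each modality is treated separately, so different modalities may refer to different transition relations on $V$. These relations need not be total, provided $\mathsf{EU}$ refers to finite paths, $\mathsf{EG}$ to infinite paths, and $\mathsf{AU}$ is defined by (1).

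## 4 Applications and limits

### 4.1 Enumeration and model-checking

**Corollary 10.** *For every tame formula $\varphi$ there is $\varepsilon>0$ such that the following hold at every state of every $n$-state structure.*

1. *The solutions form a disjoint union of $O((2-\varepsilon)^n)$ cubes.*
2. *There are $O((2-\varepsilon)^n)$ minimal solutions and $O((2-\varepsilon)^n)$ maximal solutions.*
3. *The solutions of each size can be counted in expected time $O((2-\varepsilon)^n)$ and polynomial space. If $\varphi$ is positive, the minimal solutions can be listed within the same bounds.*

*Proof.* On each leaf, the solutions form a cube or the empty set. A minimal solution is the least element of its cube, and a maximal solution is the greatest. The number of sets of a given size in a cube is a binomial coefficient. If $\varphi$ is positive, a solution is minimal exactly when removing any one state destroys it, which can be checked in polynomial time. ∎

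**Corollary 11.** *Let $\Phi=Q_1p_1\dots Q_qp_q.\varphi$ be a fixed QCTL formula, where $Q_i\in\{\exists,\forall\}$ and $\varphi$ is a CTL formula that is tame with respect to $p_q$. For some $\varepsilon>0$, model-checking $\Phi$ takes expected time $O((2^q-\varepsilon)^n)$ and polynomial space, without error.*

*Proof.* Enumerate the $2^{(q-1)n}$ labellings by $p_1,\dots,p_{q-1}$. For each, evaluate the last quantifier by counting its solutions. ∎

This applies to all flat formulas of [9]. The saving is relative to the number of quantifiers in the flat formula, which flattening may have increased.

### 4.2 Sets of vertices in graphs

**Corollary 12.** *Consider a fixed number of directed graphs on the same $n$ vertices. Fix any Boolean combination of the following conditions, where each condition refers to one of the graphs and $Z$ is either $X$ or $V\setminus X$:*

- *$Z$ is independent;*
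- *every vertex outside $Z$ has a successor in $Z$;*
- *$Z$ induces a strongly connected subgraph;*
- *$Z$ meets every cycle;*
- *$Z$ meets every path between two given sets $A$ and $B$, directed from $A$ to $B$.*

*Then $O((2-\varepsilon)^n)$ sets $X$ are minimal or maximal for this combination, where $\varepsilon>0$ depends only on the combination.*

*Proof.* We use the remark after the proof of Theorem 4. Write $\Box$ for $\mathsf{AX}$ over the complete relation, and $z$ for $p$ or $\neg p$ as appropriate.

Set aside $X=\emptyset$ and $X=V$. Order the vertices, and divide the other sets into at most $n^2$ classes according to the first vertex in $X$ and the first vertex outside $X$. Membership in a class is expressed by $\Box$ and a propositional formula, using additional fixed labels. Within a class, a fixed label $s$ marks one vertex of $Z$. The conditions become
$$\Box(z\Rightarrow\neg\mathsf{EX}z),\quad \Box(z\vee\mathsf{EX}z),\quad \Box(z\Rightarrow\mathsf Ez\mathsf Us),$$
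$$\Box\neg\mathsf{EG}\neg z,\quad \Box\big(A\Rightarrow\neg\mathsf E(\neg z)\mathsf U(\neg z\wedge B)\big),$$
where the third is required both in the graph and in its reverse. All guards are propositional. A minimal or maximal solution is also minimal or maximal within its class, so Corollary 10 applies to each class. ∎

This recovers the qualitative bound of [13]. It also covers, for example, minimal strongly connected dominating sets, and minimal sets that meet all cycles of several digraphs while being connected in several others.

### 4.3 Limits of the theorem

First, the bound must be exponential, and $\varepsilon$ must depend on the formula.

**Proposition 13.** *For each $j\ge1$ and infinitely many $n$, the positive formula $\mathsf{AX}\,\mathsf E_{\ge j}\mathsf X\,p$ has $\binom{2j}{j}^{(n-1)/(2j)}$ minimal solutions at a state of an $n$-state structure.*

*Proof.* Take disjoint complete digraphs with loops, each on $2j$ states. Add an initial state with an edge to every other state. A minimal solution selects exactly $j$ states from each complete digraph. ∎

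The base $\binom{2j}{j}^{1/(2j)}$ tends to $2$ as $j$ grows. With the quantifier $\forall^1$, a single formula achieves all these bases asymptotically.

**Proposition 14.** *For no $\varepsilon>0$ does the formula*
$$\forall^1z.\big(\mathsf{EF}(z\wedge a)\Rightarrow\mathsf{AX}\,\mathsf{EX}(p\wedge\mathsf{EX}z)\big),$$
*in which $p$ occurs only positively, have $O((2-\varepsilon)^n)$ minimal solutions on all structures.*

*Proof.* Fix $j,t\ge1$. The states are an initial state $\iota$, the blocks $b\in\{1,\dots,t\}$, the pairs $(b,i)$ with $1\le i\le2j$, and the sets $J\subseteq\{1,\dots,2j\}$ of size $j+1$. The sets $J$ are labelled by $a$. The edges are $\iota\to b$, $b\to(b,i)$, $(b,i)\to J$ for $i\in J$, and $J\to J$.

At $\iota$, the formula says that for all $b$ and $J$, some $(b,i)$ with $i\in J$ is labelled by $p$. Equivalently, each block has at least $j$ labelled pairs. So there are $\binom{2j}{j}^t$ minimal solutions, and $n=(2j+1)t+O_j(1)$. The claim follows because $\binom{2j}{j}^{1/(2j+1)}$ tends to $2$. ∎

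Finally, Theorem 4 needs a restriction on guards. The proof of the next proposition is in Appendix A.

**Proposition 15.** *There is a CTL formula such that, for infinitely many $n$ and some $n$-state structure, every decision tree that resolves it has at least $2^{n-2}$ leaves.*

## 5 Conclusion

For every fixed positive CTL formula, and more generally every tame one, a search over labellings needs only $O((2-\varepsilon)^n)$ branches. The same bound holds for the number of minimal solutions. Within this class, path conditions can be nested and combined freely.

Several questions remain. Proposition 15 rules out small decision trees for unrestricted CTL, but it does not rule out a bound on minimal solutions. We do not know whether Theorem 4 extends to fairness conditions, and hence to positive CTL\* formulas. Our algorithm is randomised, and the levels in Lemma 7 make $\varepsilon$ extremely small. A deterministic construction with reasonable constants could serve as a branching rule for solvers.

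## A Proof of Proposition 15

Let $t\ge1$ and $n=8t+1$. The states are an initial state $\iota$ and the tuples $(h,i,s,b)$, with $h,s,b\in\{0,1\}$ and $1\le i\le t$. We call $h$ the *half* and $i$ the *column*. For all values of the bits, the edges are
$$\iota\to(h,1,0,b),\qquad (h,i,s,b)\to(1-h,i,s',b'),$$
$$(h,i,s,b)\to(h,i+1,s\oplus b,b')\quad\text{if }i<t.$$
The state $(h,i,s,b)$ is labelled by a proposition $c_{h,s,b}$. It is also labelled by $\mathit{odd}$ if $i=t$ and $s\oplus b=1$.

Using $\oplus$ as a Boolean abbreviation, define
$$\pi_h=\bigoplus_{s,b}\mathsf{EX}(p\wedge c_{1-h,s,b}),\qquad \chi_h=\bigvee_{s}\big((c_{h,s,1}\wedge\pi_h)\vee(c_{h,s,0}\wedge\neg\pi_h)\big).$$
The formula $\chi_h$ holds only in half $h$. It holds at $(h,i,s,b)$ exactly when $b$ is the parity of the number of $p$-states in column $i$ of the other half.

There is therefore exactly one path from $\iota$ to column $t$ whose states after $\iota$ all satisfy $\chi_h$. Along it, $s$ is the parity of the number of $p$-states in the earlier columns of half $1-h$. Hence
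$$\varphi_h=\mathsf{EX}\;\mathsf E\chi_h\mathsf U(\chi_h\wedge\mathit{odd})$$
holds at $\iota$ exactly when half $1-h$ has an odd number of $p$-states.

At $\iota$, the fixed formula $\varphi_0\oplus\varphi_1$ thus computes the parity of $n-1$ variables. If this function is simple on a cube, at most one of these variables is free. The cube then has at most two free variables in all, so a resolving tree has at least $2^{n-2}$ leaves. ∎
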